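# Minimax estimation of multi-step conditional variances in chaotic autoregression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The conditional variance of a $k$-step forecast measures how far the forecast can be trusted. We ask how accurately it can be estimated from $n$ observations of a chaotic autoregression. The skeleton is an unknown uniformly expanding map of the circle with $s\ge2$ bounded derivatives. The noise is Gaussian, with unknown standard deviation of known order $n^{-a}$, and an initial error is amplified $n^b$ times over the forecast horizon. We determine the minimax rate of the relative error, up to factors $n^{o(1)}$, at short horizons, $b<a$, and at long horizons, $b\ge a+C_0$, where $C_0$ is a constant. In between we give upper bounds only.

The rates identify exactly when a short-horizon variance can be estimated at the rate available with a known skeleton. For $a>s$ there is a window $s<b<a$ in which no estimator is uniformly consistent, although consistency returns for $b>a$. For $a>1/(2s-2)$, long-horizon variances and stationary expectations of bounded functions can be estimated polynomially faster than $n^{-1/2}$. Without noise, the minimax rate for the stationary variance is $n^{-(s-1/2)}$.

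*Some key words:* Chaos; Conditional variance; Expanding map; Invariant measure; Minimax rate; Multi-step prediction; Nonlinear time series.

## 1. INTRODUCTION

A nonlinear system amplifies noise by an amount that depends on its initial state. Its multi-step forecasts are therefore heteroscedastic even when its innovations are not (Yao & Tong, 1994). Fan & Yao (1998) showed that smoothing squared residuals estimates a conditional variance as well as if the regression function were known, and they applied the method to two- and three-step forecasts of a noisy chaotic map. Their theory fixes the noise level and the horizon, so sensitivity to initial values affects only its constants. To see what chaos does to the problem, one must let the noise be small and the horizon long.

Let $\mathbb T=\mathbb R/\mathbb Z$. We observe a stationary stretch $X_0,\ldots,X_n$ of
$$X_{t+1}=f(X_t)+\sigma\varepsilon_{t+1}\pmod 1,\tag{1·1}$$
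where the $\varepsilon_t$ are independent standard normal variables. The unknown skeleton $f$ has $s\ge2$ bounded derivatives and satisfies $f'\ge\lambda>1$. Regarding the state as a point of the unit circle in the plane, we wish to estimate
$$V_k(x)=\operatorname{var}(e^{2\pi iX_k}\mid X_0=x)=1-|E(e^{2\pi iX_k}\mid X_0=x)|^2 .$$
We write $\rho$ for the stationary density and $V_\infty$ for the stationary variance. Both are also defined when $\sigma=0$.

Let $f^k$ be the $k$th iterate of $f$, and put $\Lambda_k=(f^k)'(x)$. While $\sigma\Lambda_k$ is small, the expansion of Yao & Tong (1994) gives
$$V_k(x)\approx4\pi^2\sigma^2\sum_{j=1}^k(\Lambda_k/\Lambda_j)^2.\tag{1·2}$$
Once $\sigma\Lambda_k$ is large, $V_k(x)$ approaches $V_\infty$. We therefore describe the problem by two exponents,
$$\sigma\asymp n^{-a},\qquad\Lambda_k\asymp n^b .$$

In regression with a fixed noise level, the effect of an unknown mean on variance estimation has been studied by Hall & Carroll (1989), Wang et al. (2008), Shen et al. (2020), Aronow & Lopatto (2026) and Dobriban et al. (2026). Müller et al. (2006) treated efficient prediction at a fixed horizon in parametric autoregressions. For chaotic series, Farmer & Sidorowich (1987) proposed scaling laws for the error of point forecasts, and Bramburger & Fantuzzi (2024) computed invariant measures from fitted dynamics. We know of no minimax theory for forecast variances, or for stationary expectations, when the skeleton is chaotic and nonparametric and the noise is small.

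We find that the difficulty of the problem is not monotone in the horizon. It increases until the forecast distribution covers the circle, and consistent estimation may become impossible before then. Afterwards the problem can be far easier than a regular parametric one. Time averages are efficient for a Markov chain with unrestricted transition law (Greenwood & Wefelmeyer, 1995). In (1·1) with small enough noise they miss the optimal rate by a power of $n$, although nothing parametric is assumed about $f$.

Uniform expansion is used throughout. It excludes skeletons with critical points, such as the logistic map in Fan & Yao's example. Our estimators are designed to establish rates, and they use the values of $s$ and $a$.

Section 2 gives the estimators and their rates. Section 3 compares them with other estimators and contains an extension to higher dimensions. Section 4 works out the case $s=2$. Conditions and proofs are in the appendices.

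## 2. MAIN RESULTS

### 2·1. The estimators

Put
$$K=\lceil\log^2n\rceil,\qquad \bar a=\min(a,s),\qquad h=n^{-(2\bar a+1)/(2s+1)}.$$
We keep every $K$th pair $(X_t,X_{t+1})$ and add a very small random perturbation, specified in Lemma 2. The resulting pairs $(U_i,Y_i)$ behave as an independent regression sample, even when $\sigma=0$. We divide them into three parts, each of size $m\asymp n/K$.

On the first part, fit a polynomial of degree $s-1$ by least squares on each interval of a partition with mesh about $hK^2$. Let $\hat f$ be a skeleton satisfying Condition 1 of Appendix 1 that is uniformly closest to this fit. Let $\hat\rho$ be the invariant density of the noise-free map $\hat f$. On the other two parts form the residuals $R_i=Y_i-\hat f(U_i)\in[-\frac12,\frac12)$.

Let $\kappa$ be a smooth even kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,2s$. Write $\kappa_\ell=\ell^{-1}\kappa(\cdot/\ell)$. On the second part compute
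$$\hat\sigma^2=\frac{\sum_{i<j}\kappa_\ell(U_i-U_j)(R_i-R_j)^2}{2\sum_{i<j}\kappa_\ell(U_i-U_j)},\tag{2·1}$$
truncated so that $\hat\sigma\in[n^{-a},2n^{-a}]$. The bandwidth $\ell$ is given in Lemma 4. This is the matched-pair statistic of Müller et al. (2003) and Shen et al. (2020), applied to residuals with a higher-order kernel.

At short horizons we use the exact $k$-step variance of the fitted model $(\hat f,\hat\sigma)$, which we call the iterated estimator. When $a<1/(2s-1)$ it receives a linear correction, computed from the third part.

At long horizons the task is to estimate $\int q\rho$ for $q(y)=\cos2\pi y$ and $q(y)=\sin2\pi y$. Put $u=\sum_{j=0}^{K-1}q\circ\hat f^{\,j}$ and $\tilde u=\kappa_{1/\omega}*u$, where $\omega$ is a cut-off frequency. Our residual-based estimator is
$$\int q\hat\rho+\frac1m\sum_i\big[\tilde u(Y_i)-\tilde u\{\hat f(U_i)\}\big].\tag{2·2}$$
The function $u$ approximately solves a Poisson equation, as in the control variates of Henderson & Glynn (2002). Here $u$ oscillates extremely fast. Smoothing it makes each summand of (2·2) at most of order $K\omega|R_i|$, at a cost in bias of order $K\omega^{1-s}$.

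For $a>s$ the residuals are dominated by the error of $\hat f$. We then replace the sum in (2·2) by sums of second differences over close triples; see (A2·6).

### 2·2. Short horizons

Call an exponent $r$ *attainable* for a target $V$ if some estimator satisfies, for every $\eta>0$,
$$\sup\operatorname{pr}(|\hat V/V-1|>n^{-r+\eta})\to0.$$
Call it the *minimax exponent* if in addition, for every $\eta>0$ and every estimator,
$$\liminf_{n\to\infty}\,\sup\operatorname{pr}(|\hat V/V-1|>n^{-r-\eta})>0 .$$
The suprema are over all $f,\sigma,k,x$ allowed by the conditions in Appendix 1. Define
$$r_0=\min\Big\{\frac12,\ \frac{2(2s-a)}{4s+1},\ \frac{s+1-a}2\Big\},$$
$$r_1=\max\Big\{\frac{(s-1)(2\bar a+1)}{2s+1},\ \frac{1-a}2\Big\},\qquad r_2=\frac{s(2\bar a+1)}{2s+1}-b .$$

**THEOREM 1.** *Assume Conditions 1–3, with $0<b<a<\infty$, and let $r=\min(r_0,r_1,r_2)$.*

(i) *If $b\le s$ and $a\le s+1$, then $r\ge0$, and $r$ is the minimax exponent for $V_k(x)$.*

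(ii) *If $b>s$ or $a>s+1$, there is a $c>0$ such that every estimator satisfies*
$$\liminf_{n\to\infty}\,\sup\operatorname{pr}\{|\hat V/V_k(x)-1|>c\}>0.$$

The three exponents correspond to the three unknowns in (1·2): $r_0$ to the noise level, $r_1$ to the slopes of $f$ along the orbit of $x$, and $r_2$ to the position of that orbit.

*Remark* 1. The skeleton cannot be recovered uniformly to better than $n^{-s}$. Nevertheless the level of noise as small as $n^{-s-1+\eta}$ can be estimated consistently, from very close returns of the series.

### 2·3. Efficiency

Take as benchmark a statistician who knows $f$. The mean square of the true innovations estimates $\sigma^2$ with relative error $n^{-1/2}$. Lemma 5 and Step 3 of the lower bound for Theorem 1 show that the benchmark's minimax exponent is $1/2$ for all $0<b<a$. Solving $r=1/2$ gives the following result.

**COROLLARY 1.** *Under the conditions of Theorem 1, the known-skeleton exponent $1/2$ is attainable without knowing the skeleton if and only if*
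$$\frac3{4(s-1)}\le a\le s-\frac14,\qquad b\le\frac{4as-1}{4s+2}.$$

Thus adaptation to the skeleton fails if the noise is too large, if it is too small, or if the horizon is too long.

### 2·4. Long horizons

Define
$$r_\infty=\begin{cases}\dfrac12&\Big(0<a\le\dfrac1{2s-2}\Big),\\[3mm] \dfrac{(s-1)(2a+1)}{2s}&\Big(\dfrac1{2s-2}\le a\le s\Big),\\[3mm] \dfrac{(s-1)(a+s+1)}{2s}&\Big(s\le a\le s+\dfrac1{s-1}\Big),\\[3mm] s-\dfrac12&\Big(s+\dfrac1{s-1}\le a\le\infty\Big).\end{cases}$$
Let $c_0>0$ be the constant of Lemma 6, which depends only on the class of skeletons, and put $C_0=s/c_0$.

**THEOREM 2.** *Assume Conditions 1 and 2, with $0<a\le\infty$, where $a=\infty$ means $\sigma=0$.*

(i) *The minimax exponent for $V_\infty$ is $r_\infty$.*

(ii) *If $a<\infty$ and Condition 3 holds with $b\ge a+C_0$, the minimax exponent for $V_k(x)$ is $r_\infty$.*

(iii) *For every bounded measurable $q$, the exponent $r_\infty$ is attainable for $\int q\rho$ in absolute error. It is minimax for $q(y)=\cos2\pi y$.*

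*Remark* 2. The rates can be understood as follows. A ripple in $f$ of height $A$ and suitable frequency $\omega\ll1/\sigma$ changes $V_\infty$ by about $A\omega$, and smoothness permits $\omega$ up to $A^{-1/s}$. The ripple cannot be detected if $A\le\sigma N^{-1/2}$, where $N=\min(n,\sigma n^{s+1})$ counts the contrasts in which the noise is not masked by uncertainty about $f$. This gives the first three regimes. The fourth comes from the behaviour of $f$ in the gaps between observations.

### 2·5. Intermediate horizons

**THEOREM 3.** *Assume Conditions 1–3, with $b\ge a$. The exponent $\min\{r_\infty,c_0(b-a)\}$ is attainable for $V_k(x)$. If $a<s$, the iterated estimator attains $(s-a)/(2s+1)$.*

We do not determine the minimax exponent for $a\le b<a+C_0$. Theorem 3 does show that a polynomial rate is available for every $b>a$, so the window $s<b<a$ of Theorem 1(ii) closes.

For $a<s$, the exponent in Theorem 1 decreases to $(s-a)/(2s+1)$ as $b\uparrow a$. This is therefore the largest exponent that is attainable for every $b$.

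## 3. OTHER ESTIMATORS

### 3·1. Direct estimators

Fan & Yao (1998) regress the future state directly on the present one and smooth the squared residuals. Their method needs no Markov structure, whereas ours depends on it. Our lower bounds apply to all estimators. In particular, no choice of bandwidths makes a direct estimator uniformly consistent in the cases covered by Theorem 1(ii).

### 3·2. Time averages

The usual estimator of $\int q\rho$ is $n^{-1}\sum q(X_t)$. For smooth $q$ it obeys a central limit theorem even when $\sigma=0$, so its error is of order $n^{-1/2}$ unless the limiting variance vanishes. The gain from (2·2) is not peculiar to one dimension.

**THEOREM 4.** *Consider* (1·1) *on $\mathbb T^d$, under the $d$-dimensional form of Conditions 1 and 2. For every bounded measurable $q$, the exponent*
$$\max\Big[\frac12,\ \frac{s-1}s\Big\{\min\Big(a,\frac sd\Big)+\frac12\Big\}\Big]$$
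*is attainable for $\int q\rho$ in absolute error. If $a\le s/d$, it is minimax for $q(y)=\cos2\pi y_1$.*

For $a\le s/d$ this exponent does not depend on $d$. For a noise-free system it exceeds $1/2$ whenever $d<2s(s-1)$.

## 4. AN EXAMPLE

Let the skeleton be twice differentiable, as in Fan & Yao (1998). The table lists the minimax exponents at four noise levels.

| Noise level | Short horizons, $0<b<a$ | Long horizons |
|---|---|---|
| $a=1/2$ | $\min(2/5,\ 4/5-b)$ | $1/2$ |
| $a=1$ | $\min(1/2,\ 6/5-b)$ | $3/4$ |
| $a=5/2$ | $\min(1/4,\ 2-b)$ for $b\le2$; inconsistency for $b>2$ | $11/8$ |
| $a=4$ | inconsistency | $3/2$ |

When $a=5/2$, increasing the horizon takes the best possible relative error from $n^{-1/4}$ up to a constant and then down to $n^{-11/8}$.

## APPENDIX 1

### Regularity conditions

Fix an integer $s\ge2$ and constants $1<\lambda<2<L$.

*Condition* 1. The skeleton lies in the class $\mathcal F$ of maps of $\mathbb T$ such that $f'\ge\lambda$, $f^{(s-1)}$ is Lipschitz, and $|f^{(j)}|\le L$ almost everywhere for $1\le j\le s$.

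*Condition* 2. The $\varepsilon_t$ are independent standard normal variables, independent of $X_0$. The noise level satisfies $n^{-a}\le\sigma\le2n^{-a}$, with $\sigma=0$ if $a=\infty$. The variable $X_0$ has the stationary density $\rho=\rho_{f,\sigma}$ of Lemma 1.

*Condition* 3. The horizon and the initial state satisfy $n^b/L\le\Lambda_k\le Ln^b$.

On $\mathbb T^d$, Condition 1 requires the singular values of $Df$ to be at least $\lambda$, and the partial derivatives of orders $1,\ldots,s$ to be bounded by $L$. In Condition 2 the $\varepsilon_t$ are then standard normal vectors.

Estimators may be randomised, and may depend on $s,\lambda,L,a,b,k$ and $x$.

## APPENDIX 2

### Proofs

Constants $c,C$ do not depend on $n,f,\sigma,k,x$. A quantity is *negligible* if it is smaller than every power of $1/n$. We write $A\preceq B$ if $A\le n^{o(1)}B$ up to a negligible term, and $O_*(B)$ for a term whose modulus is $\preceq B$.

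The supremum norm is $\|\cdot\|$, and $|\phi|_j$ is the largest supremum norm of the derivatives of $\phi$ of orders $0,\ldots,j$. We use the interpolation inequality
$$\|\phi^{(j)}\|\le C\|\phi\|^{1-j/p}|\phi|_p^{j/p}\qquad(0\le j\le p).$$
Maps of the circle are identified with their lifts to $\mathbb R$ when convenient.

We also use Hoeffding's bound $C\sum_{j=1}^pm^{-j}\zeta_j$ for the variance of a $U$-statistic of order $p$. Here $\zeta_j$ is the largest second moment of the conditional expectation of the kernel given $j$ of its arguments.

### Preliminary lemmas

Lemmas 1 and 2 are proved on $\mathbb T^d$. Elsewhere $d=1$ unless stated otherwise. Let
$$\mathcal L_f\phi(y)=\sum_{f(z)=y}\frac{\phi(z)}{|\det Df(z)|},\qquad\mathcal L_{f,\sigma}=E\,\mathcal L_{f+\sigma\varepsilon}.$$
Thus $\mathcal L_{f,\sigma}$ takes the density of $X_t$ to that of $X_{t+1}$. The first lemma is classical; see Baladi & Young (1993) and Ott et al. (2009). We include a proof because we need uniformity over $\mathcal F$.

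**LEMMA 1.** *There are constants $C$ and $\theta<1$, depending only on $\mathcal F$, with the following properties. If $\mathcal M$ is a product of $k$ operators $\mathcal L_{f_i,\sigma_i}$ with $f_i\in\mathcal F$, then*

(a) $|\mathcal M\phi|_j\le C|\phi|_j$ *for* $0\le j\le s-1$;

(b) $|\mathcal M\phi|_1\le C\theta^k|\phi|_1$ *if* $\int\phi=0$.

*Each $\mathcal L_{f,\sigma}$ has a unique invariant density $\rho_{f,\sigma}$. It satisfies $\rho_{f,\sigma}\ge1/C$ and $|\rho_{f,\sigma}|_{s-1}\le C$.*

*Proof.* Since $\mathcal F$ is closed under adding constants, we may take all $\sigma_i=0$ in (a) and (b).

Let $B$ be a local inverse branch of $f_k\circ\cdots\circ f_1$, and $B_i$ the corresponding branch of $f_k\circ\cdots\circ f_i$. By the chain rule and induction on the order, the derivatives of $B_i$ of orders $1,\ldots,s$ are $O(\lambda^{i-k})$. Put $D_B=|\det DB|$. Then $\log D_B=-\sum_i\log|\det Df_i(B_i)|$ has bounded derivatives of orders $1,\ldots,s-1$. The function $\sum_BD_B$ has integral one and bounded logarithmic gradient, so it lies between $1/C$ and $C$. Now (a) follows from $\mathcal M\phi=\sum_B(\phi\circ B)D_B$.

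If a density satisfies $|\nabla\phi|\le A\phi$, then $|\nabla\mathcal M\phi|\le(\lambda^{-k}A+C)\mathcal M\phi$. Choose $A$ and $k_0$ so that this factor is at most $A/2$ when $k=k_0$. For that $k$ we have $\mathcal M\phi\ge2c$, and hence $\mathcal M\phi=c+(1-c)\phi_1$, where $\phi_1$ is a density with $|\nabla\phi_1|\le A\phi_1$. Iterating gives (b) for the difference of two such densities. The general case follows by comparing the densities $1$ and $1+c\phi/|\phi|_1$.

By (b), $\mathcal L_{f,\sigma}^k1$ converges, and its limit has the stated bounds. Uniqueness follows from (b) and approximation in $L^1$. ∎

**LEMMA 2.** *From the data one can generate $\lfloor n/K\rfloor$ pairs whose joint law is, uniformly, within $o(1)$ in total variation of the law of independent pairs*
$$Y_i=f(U_i)+\sigma_*\xi_i\pmod1,\qquad\sigma_*^2=\sigma^2+n^{-8s},$$
*where $U_i\sim\rho$ and $\xi_i$ is standard normal and independent of $U_i$.*

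*Proof.* Put $\tau=n^{-4s-1}$ and $t_i=(i-1)K$. Let $U_i=X_{t_i}+\tau\zeta_i$, where the $\zeta_i$ are independent with a smooth compactly supported density. Let $p_i$ be the conditional density of $X_{t_i}$ given $(U_j,\varepsilon_{t_j+1})$ for $j<i$.

We show by induction that $|p_i-\rho|_1\le\tau$. If this holds for $i$, further conditioning on $U_i$ gives a density $p$ with $|p|_1\le C\tau^{-d-1}$. Then
$$p_{i+1}=\mathcal L_{f,\sigma}^{K-1}\mathcal L_{f+\sigma\varepsilon_{t_i+1}}p,$$
and Lemma 1 gives $|p_{i+1}-\rho|_1\le C\theta^K\tau^{-d-1}\le\tau$. The joint law of all the $(U_i,\varepsilon_{t_i+1})$ is therefore within $Cn\tau$ of the product law.

Define $Y_i$ by adding independent normal noise of standard deviation $n^{-4s}$ to $X_{t_i+1}$. Since $f(X_{t_i})-f(U_i)=O(\tau)$, replacing $f(X_{t_i})$ by $f(U_i)$ costs at most $Cn^{1/2}\tau n^{4s}=o(1)$ in total variation. ∎

All upper bounds may now be proved in this regression model. Each interval used to construct $\hat f$ contains at least $cnhK$ points and has a well-conditioned rescaled Gram matrix, outside a negligible event, by Bernstein's inequality. The responses in an interval lie in a short arc and can be lifted to $\mathbb R$. The usual bias and variance bounds (Stone, 1982) give the uniform error $O_*\{h^s+\sigma_*(nh)^{-1/2}\}=O_*(h^s)$. Projection on $\mathcal F$ at most doubles this error.

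By interpolation, $\Delta=f-\hat f$ therefore satisfies
$$\|\Delta^{(j)}\|\preceq h^{s-j}\quad(0\le j\le s),\qquad h^s\le\sigma+n^{-s}.\tag{A2·1}$$
We condition on such an $\hat f$. Outside a negligible event, $R_i=\Delta(U_i)+\sigma_*\xi_i$.

The next lemma is a quantitative form of the linear response formula (Baladi, 2014).

**LEMMA 3.** *Let $f,f_0\in\mathcal F$ differ by a periodic function $\Delta=f-f_0$ with $\|\Delta\|\le1$. Write $\rho=\rho_{f,\sigma}$, $\rho_0=\rho_{f_0,\sigma}$ and $P_0q(y)=Eq\{f_0(y)+\sigma\varepsilon\}$. Then $\|\rho-\rho_{f,0}\|\preceq\sigma$ and $\|\rho-\rho_0\|\preceq|\Delta|_1$. For bounded $q$,*
$$\int q(\rho-\rho_0)=-\int W\Delta'+O_*(\|\Delta\|),\qquad W=\frac{\rho_0}{f_0'}\sum_{j=1}^KP_0^jq,\qquad\|W\|\le CK.\tag{A2·2}$$

*Proof.* Write $\mathcal L=\mathcal L_{f,\sigma}$ and $\mathcal L_0=\mathcal L_{f_0,\sigma}$. Telescoping and Lemma 1 give
$$\rho-\rho_0=\sum_{j=0}^{K-1}\mathcal L_0^j(\mathcal L-\mathcal L_0)\rho+O(\theta^K).$$
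Corresponding preimages of a point under $f$ and $f_0$ are within $\|\Delta\|$ of each other. Also $\rho/f'$ is Lipschitz, and $|\Delta|_1^2\le C\|\Delta\|$. Hence, in supremum norm,
$$(\mathcal L-\mathcal L_0)\rho=-\mathcal L_0(\rho\Delta'/f_0')+O(\|\Delta\|).$$
This proves the bound for $\rho-\rho_0$. Replacing $\rho$ by $\rho_0$ on the right then costs $O_*(|\Delta|_1^2)$, which gives (A2·2).

For the first assertion, use the same telescoping with $\mathcal L_0=\mathcal L_{f,0}$, together with $\|(\mathcal L_{f,\sigma}-\mathcal L_{f,0})\phi\|\le C\sigma|\phi|_1$. ∎

In particular, $\|\hat\rho-\rho\|\preceq\sigma+h^{s-1}$.

### Upper bounds

**LEMMA 4.** *If $a<s+1$ and $\ell=n^{2r_0-2}$ in* (2·1)*, then $\hat\sigma$ attains the exponent $r_0$ for $\sigma$.*

*Proof.* The three terms in $r_0$ give, respectively,
$$\ell\le n^{-1},\qquad\ell^{2s}\le\sigma^2n^{-r_0},\qquad\ell\le\sigma n^{s-1}.$$
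It follows that $\ell\|\Delta'\|\preceq\sigma$. For $a\le s$ this uses $\ell\le h$ and $h^s\le\sigma$, and for $a>s$ it uses $h=1/n$.

Divide the sums in (2·1) by the number of pairs. The average of $\kappa_\ell(U_i-U_j)$ converges in probability to $\int\rho^2\ge1$. The average of
$$\kappa_\ell(U_i-U_j)\{(R_i-R_j)^2-2\sigma_*^2\}$$
has variance $\preceq\sigma^4\{n^{-1}+(n^2\ell)^{-1}\}\preceq\sigma^4n^{-2r_0}$. Its mean is $\int\kappa_\ell(t)\beta(t)\,dt$, where
$$\beta(t)=\int\{\Delta(y+t)-\Delta(y)\}^2\rho(y)\rho(y+t)\,dy .$$

Replace $\rho$ by $\bar\rho=\kappa_{n^{-1/2}}*\rho$. This changes the mean by $O_*(\sigma^2n^{-1/2})$. We have $|\bar\rho|_{s-1}\le C$ and $|\bar\rho|_s\le Cn^{1/2}$, while interpolation gives $|\Delta^2|_s\le C\|\Delta\|$.

Expanding the square expresses $\beta$ through the correlations of $\bar\rho\Delta$ with itself and of $\bar\rho\Delta^2$ with $\bar\rho$. Placing $s$ derivatives on each factor gives
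$$\|\beta^{(2s)}\|\le C(|\bar\rho\Delta|_s^2+|\bar\rho\Delta^2|_s|\bar\rho|_s)\le C(1+n\|\Delta\|^2).$$
Since $\beta(0)=0$, the modulus of the mean is at most $C\ell^{2s}(1+n\|\Delta\|^2)$. By (A2·1) this is $\preceq\ell^{2s}+\sigma^2n^{1-2s}\preceq\sigma^2n^{-r_0}$.

Finally $\sigma_*^2/\sigma^2=1+O(n^{-1})$. Chebyshev's inequality completes the proof. ∎

Write $\Lambda=\Lambda_k$. Under Condition 3, $k\le C\log n$.

**LEMMA 5.** *Let $b<a$. Then $V_k(x)\asymp\sigma^2\Lambda^2$. Let $\hat V$ be the $k$-step variance of another model $(\hat f,\hat\sigma)$, with $\hat f=f-\Delta\in\mathcal F$. Then*
$$|\hat V/V_k(x)-1|\preceq|\hat\sigma/\sigma-1|+\|\Delta'\|+\Lambda\|\Delta\|,\tag{A2·3}$$
*provided the right-hand side is at most $n^{-c}$. If instead only the first step is displaced, by $t$ with $\Lambda|t|\le n^{-c}$, the relative change is $O_*(\Lambda|t|)$.*

*Proof.* Run two lifted paths $X_j,X_j'$ from $x$, with independent innovations $\varepsilon_j,\varepsilon'_j$. Write $f[y,y']$ for the divided difference. Then
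$$V_k(x)=2E\sin^2(\pi Z),\qquad Z=X_k-X_k'=\sigma\sum_{j=1}^k(\varepsilon_j-\varepsilon_j')J_j,\qquad J_j=\prod_{i=j}^{k-1}f[X_i,X_i'].\tag{A2·4}$$
Let $\mathcal E$ be the event that all these innovations have modulus at most $\log n$. Its complement is negligible.

Suppose that $y_0=x$ and $|y_{j+1}-f(y_j)|\le e$, where $e\Lambda=o(1)$. The distances $d_j=|y_j-f^j(x)|$ satisfy
$$d_{j+1}/\Lambda_{j+1}\le(1+Ld_j)\,d_j/\Lambda_j+e/\Lambda_{j+1}.$$
Since $\sum_{j\le k}\Lambda_j\le C\Lambda$ and $\sum_j\Lambda_j^{-1}\le C$, induction gives $d_j\le Ce\Lambda_j$. On $\mathcal E$ we therefore have
$$J_j=(\Lambda/\Lambda_j)\{1+O(\sigma\Lambda\log n)\}.\tag{A2·5}$$
This proves (1·2) and the first assertion.

Now drive the second model with the same innovations. Its paths also satisfy the preceding bound, with $e=\|\Delta\|+\hat\sigma\log n$. Products of divided differences of $f$ between corresponding paths, over times $i,\ldots,j-1$, are therefore of order $\Lambda_j/\Lambda_i$. Subtracting the two recursions gives
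$$|\hat X_j-X_j|\le C(\|\Delta\|+|\hat\sigma-\sigma|\log n)\Lambda_j .$$
As $f'$ is Lipschitz, $|\hat J_j/J_j-1|\preceq\|\Delta'\|+\Lambda\|\Delta\|+\Lambda|\hat\sigma-\sigma|$. Substitution in (A2·4) proves (A2·3). The same argument covers a displaced first step. ∎

*Proof of the upper bound in Theorem* 1. If $r=0$, take $\hat V=0$. Suppose that $r>0$. By (A2·1) and Lemmas 4 and 5, the iterated estimator has relative error $O_*(n^{-r_0}+h^{s-1}+\Lambda h^s)$ with probability tending to one. This is the required bound when $a\ge1/(2s-1)$.

Now let $a<1/(2s-1)$, so that $n^{-1/3}\le h\le\sigma$. Let $\tilde V$ be the variance under $(f,\hat\sigma)$. By Lemma 5 it suffices to estimate $\tilde V$.

Write $\hat E$ for expectation over two paths of the fitted model, and put $S=2\sin^2(\pi Z)/\hat V$. Then $S\preceq1$ on $\mathcal E$. For each path, the likelihood ratio of $(f,\hat\sigma)$ to $(\hat f,\hat\sigma)$ is
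$$\exp\sum_{j=0}^{k-1}\Big\{\frac{\Delta(X_j)\varepsilon_{j+1}}{\hat\sigma}-\frac{\Delta(X_j)^2}{2\hat\sigma^2}\Big\}.$$
Expanding it, and using $h^{2s}/\sigma^2\le(nh)^{-1}\le n^{-1/2}$, we obtain
$$\tilde V/\hat V-1=\frac2{\hat\sigma}\sum_{j=0}^{k-1}\hat E\{S\varepsilon_{j+1}\Delta(X_j)\}+O_*(n^{-1/2}).$$
The same expansion for a first step displaced by $\Delta(x)$ contains only the term $j=0$. By Lemma 5 that term is $O_*(\Lambda h^s+n^{-1/2})$.

The other terms add up to $\int w\Delta$, where
$$w(y)=\frac2{\hat\sigma}\sum_{j=1}^{k-1}\hat p_j(y)\hat E(S\varepsilon_{j+1}\mid X_j=y)$$
is known and $\hat p_j\le C/\sigma$ is the fitted density of $X_j$ on $\mathbb T$. By Jensen's inequality, $\int|w|\preceq\sigma^{-1}$ and $\int w^2\preceq\sigma^{-3}$.

Estimate $\int w\Delta$ on the third part of the sample by $\hat T=m^{-1}\sum w(U_i)R_i/\hat\rho(U_i)$. Its bias is $O_*\{\sigma^{-1}h^s(\sigma+h^{s-1})\}=O_*(h^s)$, and its variance is $O_*\{(n\sigma)^{-1}\}$. Hence $\hat V(1+\hat T)$ attains $r$. ∎

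*Proof of the upper bounds in Theorem* 2(i), (iii) *and Theorem* 4. Since $\rho\ge1/C$, the variance $V_\infty$ is bounded away from zero. It therefore suffices to estimate $\int q\rho$ for bounded $q$. The average of the $q(U_i)$ always attains the exponent $1/2$.

*The estimator* (2·2). This argument holds in every dimension. From $u-u\circ\hat f=q-q\circ\hat f^K$ and Lemma 1,
$$\int q\rho=\int q\hat\rho+\int u\,(\rho-\mathcal L_{\hat f}\rho)+O(\theta^K).$$
We have $\|u\|\le CK$ and $|\rho-\mathcal L_{\hat f}\rho|_{s-1}\le C$. Moving the convolution to the second factor shows that replacing $u$ by $\tilde u$ costs $O(K\omega^{1-s})$. A product kernel is used if $d>1$.

The density of $Y_i$ is $\rho+O(n^{-4s})$. Each summand in (2·2) therefore has mean $\int\tilde u(\rho-\mathcal L_{\hat f}\rho)+O(Kn^{-4s})$. Its modulus is at most $CK\omega|R_i|$.

The pilot satisfies $\|\Delta\|\preceq\sigma+n^{-s/d}$. For $d=1$ this is (A2·1). For $d>1$ it follows in the same way on using cubes of side about $n^{-1/d}K^2$. The root mean squared error of (2·2) is thus
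$$O_*\{\omega^{1-s}+\omega(\sigma+n^{-s/d})n^{-1/2}\}.$$
Take $\omega^{-s}=n^{-\min(a,s/d)-1/2}$. This proves the upper bound in Theorem 4, and that in Theorem 2 for $a\le s$.

*The case $d=1$, $a>s$.* Put
$$v=n^{\min\{a-s,\,1/(s-1)\}},\qquad\omega=n(nv)^{1/(2s)}.$$
Then $\sigma_*\le Cn^{-s}/v$ and $\omega^{1-s}=n^{-r_\infty}\ge n^{1/2-s}$. Use Lemma 3 first to remove the noise, and then with $f_0=\hat f$. This gives
$$\int q\rho=\int q\hat\rho-\int W\Delta'+O_*(n^{-s}),$$
where $W$ is known and $\|W\|\le CK$.

Split the Fourier series of $W$ into the following pieces: $W_0$, with frequencies of modulus at most $n$; the $W_\nu$, with moduli in $(\nu,2\nu]$, for $\nu=n,2n,4n,\ldots$ below $\omega$; and a remainder. Since $|\Delta|_s\le C$, Parseval's identity bounds the contribution of the remainder by $CK\omega^{1-s}$.

Estimate $\int W_0\Delta'$ by $-m^{-1}\sum W_0'(U_i)R_i/\hat\rho(U_i)$. We have $\|W_0'\|_{L^2}\preceq n$, $E(R_i^2\mid U_i)\preceq n^{-2s}$ and $\|\hat\rho-\rho\|\preceq n^{-1}$. The root mean squared error is therefore $O_*(n^{1/2-s})$.

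For $W_\nu$, put $\ell=\max\{1/\nu,\,1/(nv^{1/2})\}\le1/n$. Consider the second difference
$$\Delta(y)-\frac{t_2\Delta(y-t_1)+t_1\Delta(y+t_2)}{t_1+t_2}\qquad(0<t_1,t_2<\ell).$$
Its modulus is at most $\ell^2\|\Delta''\|\preceq n^{2-s}\ell^2$. Also $\sigma_*\le Cn^{2-s}\ell^2$.

The average of this second difference over $t_1,t_2$ is $\Delta-g_\ell*\Delta$, where $g_\ell=\ell^{-1}g(\cdot/\ell)$ and $g$ is a fixed even probability density. The Fourier transform of $g$ is at most $1-c$ at frequencies of modulus at least one. Since $\nu\ell\ge1$, there is a trigonometric polynomial $w_\nu$ such that
$$w_\nu-g_\ell*w_\nu=-W_\nu',\qquad\|w_\nu\|_{L^2}\preceq\nu .$$
With $t_1=U_i-U_j$ and $t_2=U_l-U_i$, let $\hat T_\nu$ be the average, over distinct $i,j,l$, of
$$\frac{w_\nu(U_i)\,1(0<t_1,t_2<\ell)}{\ell^2\hat\rho(U_i)\hat\rho(U_j)\hat\rho(U_l)}\Big(R_i-\frac{t_2R_j+t_1R_l}{t_1+t_2}\Big).\tag{A2·6}$$
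If $\hat\rho$ were replaced by $\rho$, its mean would be exactly $\int W_\nu\Delta'$. Its bias is therefore $O_*(\nu\,n^{2-s}\ell^2\,n^{-1})=O_*(\nu\ell n^{-s})$.

In Hoeffding's bound, $\zeta_p\preceq\nu^2(n^{2-s}\ell^2)^2\ell^{1-p}$ for $p=1,2,3$. Here we use the fact that local averaging does not increase the $L^2$ norm of $|w_\nu|$. Since $\ell\le1/n$, the term $p=3$ dominates. The standard deviation of $\hat T_\nu$ is thus
$$O_*(\nu\ell\,n^{1/2-s})=O_*\{n^{1/2-s}+\omega n^{-s}(nv)^{-1/2}\}=O_*(\omega^{1-s}).$$
There are $O(\log n)$ pieces, so the exponent $r_\infty$ is attained. ∎

**LEMMA 6.** *Let $c_0=\log(1/\theta)/\log L$. If $b\ge a$, then $|V_k(x)-V_\infty|\preceq n^{-c_0(b-a)}$ and $1/V_k(x)\preceq1$.*

*Proof.* Let $j<k$ be the last index with $\sigma\Lambda_j\le\log^{-3}n$. Condition on $\varepsilon_2,\ldots,\varepsilon_j$, each of modulus at most $\log n$. Cut off the density of $\varepsilon_1$ smoothly for $|\varepsilon_1|$ between $\log n$ and $2\log n$. These restrictions have negligible effect.

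On the remaining support, the map $X_1\mapsto X_j$ has derivative of order $\Lambda_j$, by the argument for (A2·5), and its image is a short arc. Its inverse $B$ satisfies $|B''|\le CB'$, by the proof of Lemma 1. Hence the conditional density of $X_j$ has $|\cdot|_1$-norm at most $C(\sigma\Lambda_j)^{-2}\le C\log^6n$.

By Lemma 1, the law of $X_k$ differs negligibly from a density $p$ with $\|p-\rho\|\le C\theta^{k-j}\log^6n$. Since $L^{k-j}\ge\sigma\Lambda_k$, the first claim follows. The bound $p\le C\log^6n$ gives $V_k(x)\ge c\log^{-12}n$. ∎

*Proof of Theorem* 3 *and of the upper bound in Theorem* 2(ii). The estimator of $V_\infty$ and Lemma 6 give the exponent $\min\{r_\infty,c_0(b-a)\}$. This equals $r_\infty$ when $b\ge a+C_0$.

Let $a<s$. The Kullback–Leibler divergence between the true and fitted $k$-step path laws is at most $Ck\{\|\Delta\|^2/\sigma^2+(\hat\sigma/\sigma-1)^2\}$. Now $h^s/\sigma\le n^{-(s-a)/(2s+1)}$ and $r_0>(s-a)/(2s+1)$. Pinsker's inequality and Lemmas 4 and 6 give the second assertion. ∎

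### Lower bounds

We take $X_0$ uniform, and reveal the real numbers $Y_t=f(X_t)+\sigma\varepsilon_{t+1}$ $(0\le t<n)$ before reduction modulo one. Since $\rho\ge1/C$, an error probability bounded away from zero in this experiment is also bounded away from zero in the original one.

We use the standard testing argument. If two priors give laws of the data within $1/2$ in total variation, and the target is concentrated near different values under the two priors, then no estimator has error of smaller order than the difference.

Every $X_t$ has density at most $C$. Suppose that two skeletons differ by at most $A$, and only on an arc of length $H$. Their laws, with the same $\sigma$, then satisfy
$$\mathrm{KL}\le CnHA^2/\sigma^2,\qquad\mathrm{TV}\le CnH.\tag{A2·7}$$
The second bound holds because the paths can be coupled until the arc is visited.

As in Wang et al. (2008) and Shen et al. (2020), we also need random mean functions. Here the responses determine the design, so we cannot condition on the design. Lemmas 7 and 8 replace that step.

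Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi^2(z-l)=1$. Fix a small $\eta>0$ and an integer $M\ge0$. For $n^{-C}\le H\le n^{-1-\eta}$ with $1/H$ an integer, define the periodic field
$$G(y)=A_H\sum_{l}\sum_{p=0}^M\zeta_{lp}\,(y/H-l)^p\chi(y/H-l),\qquad A_H=H^s/\log n.\tag{A2·8}$$
The $\zeta_{lp}$ are independent standard normal variables, indexed by $l$ modulo $1/H$. For each fixed $c>0$, outside a negligible event, $\|G^{(j)}\|\le cH^{s-j}$ for $0\le j\le s$. Let $\Sigma$ be the matrix obtained by evaluating the covariance function of $G$ at $X_0,\ldots,X_{n-1}$.

**LEMMA 7.** *Let the series be generated by any $f\in\mathcal F$, with $a<\infty$.*

(a) *For $t\ne j$ and $\delta>0$, $\operatorname{pr}(|X_t-X_j|\le\delta)\le C\delta$, where distance is measured on $\mathbb T$.*

(b) *Outside a negligible event, $\Sigma$ is block diagonal after a permutation, with blocks of size at most $K^2$.*

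(c) *If $a>s$, $H\asymp n^{-1-\eta}$ and $M\ge1/\eta$, then*
$$E\operatorname{tr}\{\sigma^2(\sigma^2I+\Sigma)^{-1}\}\preceq n^{s+1-a+a\eta}+n^{-\eta}.$$

*Proof.* (a) Let $t<j$ and condition on the intervening innovations. Summing over the inverse branches $B$ of the map $X_t\mapsto X_j$ bounds the probability by
$$C\sum_B\int_0^11\{|z-B(z)|\le\delta\}B'(z)\,dz.$$
The derivative of $z-B(z)$ lies in $[1-1/\lambda,1]$, and $\sum_B\|B'\|\le C$. This proves (a).

(b) The one-step transition density has $|\cdot|_1$-norm at most $C\sigma^{-2}$. By Lemma 1, transition densities over $K$ or more steps are therefore at most $C$.

Call indices *separated* if they differ pairwise by at least $K$. The probability that some arc of length $1/n$ contains $K$ points with separated indices is at most $nC^K/(K-1)!$, which is negligible. Considering residues modulo $K$, we see that otherwise no such arc contains more than $K^2$ points.

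Join two points if they are within $2H$ of each other. A component with more than $K^2$ points would put $K^2+1$ of them in an arc of length $2HK^2<1/n$. The components are the required blocks.

(c) Let $N_t$ be the set of $j\ne t$ with $|X_j-X_t|\le2H$. Call $t$ *good* if $N_t\cup\{t\}$ is separated and $|N_t|\le M$. By (a), (b) and the bound on transition densities, the expected number of other indices is
$$O_*\{K^2\,nKH+n(nH)^{M+1}\}=O_*(n^{-\eta}).$$
Each of them contributes at most one to the trace.

Write $\Sigma=\Psi\Psi^{\rm T}$, where the columns of $\Psi$ contain the values of the basis functions in (A2·8), including the factor $A_H$. Put $Q=(\sigma^2I+\Sigma)^{-1}$. Since $\Psi^{\rm T}Q\Psi\le I$, we have $Q_{tt}\le|g|^2$ whenever $\Psi g$ is the $t$th unit vector.

For good $t$, choose $l$ with $\chi^2(X_t/H-l)\ge1/2$. Multiply $\chi(y/H-l)$ by the Lagrange polynomial that vanishes at $X_j$ for $j\in N_t$. This gives such a vector $g$, with
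$$|g|\le CA_H^{-1}\prod_{j\in N_t}\frac H{|X_j-X_t|}.$$
Since $\min(1,z^2)\le z^{1-\eta}$, it follows that
$$\sigma^2Q_{tt}\le C\Big(\frac\sigma{A_H}\Big)^{1-\eta}\prod_{j\in N_t}\Big(\frac H{|X_j-X_t|}\Big)^{1-\eta}.$$
Sum over the possible sets $N_t$ and integrate against the bounded joint densities. The product, restricted to the event that $t$ is good, has expectation at most $C\sum_{p\le M}(CnH)^p\le C$. Finally, $n(\sigma/A_H)^{1-\eta}\preceq n^{s+1-a+a\eta}$. ∎

Call a fixed smooth skeleton *interior* if it satisfies the inequalities of Condition 1 strictly.

**LEMMA 8.** *Let $f_0$ be interior, let $a<\infty$, and let $|\psi|_s$ be at most a sufficiently small constant. For $0\le u\le1$, let $P_u$ be the law of the data when $f=f_0+\alpha_uG+u\psi$ and the noise level is $\sigma_u$. Suppose that $0\le\alpha_u\le1$ and $n^{-a}\le\sigma_u\le2n^{-a}$, and that $\alpha_u^2$ and $\sigma_u^2$ are affine in $u$. Put $\Omega_u=\sigma_u^2I+\alpha_u^2\Sigma$ and $\dot\Omega=d\Omega_u/du$. Then*
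$$\mathrm{TV}(P_0,P_1)^2\preceq\sup_uE_u\big[\|\psi\|^2\operatorname{tr}\Omega_u^{-1}+\operatorname{tr}\{(\Omega_u^{-1}\dot\Omega)^2\}\big].$$

*Proof.* Let $y$ and $\mu$ be the vectors with entries $Y_t-f_0(X_t)$ and $\psi(X_t)$. Integrating out the $\zeta_{lp}$ shows that the likelihood is the $N(u\mu,\Omega_u)$ density evaluated at $y$. The same holds for every initial segment of the data.

Let $\Omega_u=\Gamma\Gamma^{\rm T}$, with $\Gamma$ lower triangular. It follows that the entries $z_t$ of $z=\Gamma^{-1}(y-u\mu)$ are the standardised one-step prediction errors. Under $P_u$, each is standard normal given the past.

Put $g=\Gamma^{-1}\mu$ and $D=\Gamma^{-1}\dot\Omega\,\Gamma^{-\rm T}$. The score for $u$ is
$$\sum_t\Big\{g_tz_t+\tfrac12D_{tt}(z_t^2-1)+z_t\sum_{j<t}D_{tj}z_j\Big\}.$$
By triangularity, $g_t$ and the $D_{tj}$ with $j\le t$ depend only on $X_0,\ldots,X_t$. The summands are thus martingale differences, and the Fisher information satisfies
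$$I(u)\le C\sum_tE_u\Big\{g_t^2+D_{tt}^2+\Big(\sum_{j<t}D_{tj}z_j\Big)^2\Big\}.$$

Outside a negligible event, $f\in\mathcal F$, the conclusion of Lemma 7(b) holds, and $\max|z_t|\le\log n$. The matrices $\Gamma^{-1}$ and $D$ have the same blocks as $\Sigma$. The Cauchy–Schwarz inequality within blocks then gives
$$\sum_tg_t^2=\mu^{\rm T}\Omega_u^{-1}\mu\le K^2\|\psi\|^2\operatorname{tr}\Omega_u^{-1},\qquad\Big(\sum_{j<t}D_{tj}z_j\Big)^2\le K^3\sum_jD_{tj}^2 .$$
The exceptional event contributes negligibly, because $g$ and $D$ are always bounded by a power of $n$. To finish, use $\sum D_{tj}^2=\operatorname{tr}\{(\Omega_u^{-1}\dot\Omega)^2\}$ and $\mathrm{TV}\le\int_0^1I(u)^{1/2}du$. ∎

*Proof of the lower bounds in Theorem* 1. Choose $k$ with $2^k$ within a factor $\surd2$ of $n^b$. All skeletons below have $\Lambda_k/2^k$ close to one, so Condition 3 holds. Put $\sigma_0=n^{-a}$. Let $\chi_0$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$.

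In Steps 1 and 2 we take $\sigma=\sigma_0$, $x=1/4$ and
$$f_0(y)=2y+\gamma y^2\chi_0(8y)\qquad(|y|\le\tfrac12),$$
where $\gamma>0$ is a small constant. This map is interior, and the orbit of $x$ is $1/4,1/2,0,0,\ldots$. For a family $f_t$, write $\partial=d/dt$. By (A2·4),
$$\partial V_k(x)=2\pi E\Big\{\sin(2\pi Z)\,\sigma\sum_j(\varepsilon_j-\varepsilon_j')\,\partial J_j\Big\}.\tag{A2·9}$$
The complement of $\mathcal E$ contributes negligibly to this expectation.

*Step* 1: *the orbit.* Let $H=hn^{-\eta}$ and
$$f_t(y)=f_0(y)+t\chi_0\{(y-\tfrac14)/H\},\qquad0\le t\le t_1=c\min(H^s,2^{-k}).$$
The laws under $f_0$ and $f_{t_1}$ merge. This follows from the first bound in (A2·7) if $a\le s$, and from the second if $a>s$.

On $\mathcal E$, and for small $c$, the points $X_i,X_i'$ with $2\le i\le k$ lie in the region about zero where $f_t(y)=2y+\gamma y^2$. Hence
$$\partial X_i=\prod_{1\le l<i}f_0'(X_l)\asymp2^i,\qquad\partial\log J_j=\sum_{i=\max(j,2)}^{k-1}\frac{\gamma(\partial X_i+\partial X_i')}{2+\gamma(X_i+X_i')}.$$
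Up to factors $1+O(\sigma\Lambda\log n)$, the variables $J_j$ and $\partial J_j$ equal their noise-free values $\bar J_j$ and $\partial\bar J_j\ge0$. Moreover $\bar J_1\asymp\Lambda$ and $\partial\bar J_1\asymp\Lambda^2$. Thus (A2·9) equals
$$8\pi^2\sigma^2\sum_j\bar J_j\,\partial\bar J_j+o(\sigma^2\Lambda^3)\ge c\sigma^2\Lambda^3 .$$
Consequently $\log V_k(x)$ changes by at least $c\Lambda t_1\ge c\min(1,n^{-r_2-s\eta})$. This gives the bound $r_2$, and inconsistency when $b>s$.

*Step* 2: *the slope.* Let
$$f_t(y)=f_0(y)+t(y-\tfrac12)\chi_0\{(y-\tfrac12)/H\},\qquad0\le t\le t_1.$$
If $a\le s$, take $H=n^\eta\max(h,\sigma)$ and $t_1=c\sigma(nH^3)^{-1/2}$. If $a>s$, take $H=n^{-1-\eta}$ and $t_1=cH^{s-1}$. In both cases $t_1\le cH^{s-1}$, so $f_t\in\mathcal F$. By (A2·7) the two extreme laws are within $1/2$ of each other.

Since $H\gg\sigma\log n$, on $\mathcal E$ we have $f_t[X_1,X_1']=2+t$ and $\partial X_i=O(2^i\sigma\log n)$. Hence
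$$\partial\log J_j=\frac{1(j=1)}{2+t}+O(\sigma\Lambda\log n).$$
Now (A2·9) gives $\partial\log V_k(x)\ge c$. As $t_1=n^{-r_1-O(\eta)}$, we obtain the bound $r_1$.

*Step* 3: *the noise level.* We may now suppose that $r_2\ge0$ and $r_0<\min(r_1,r_2)$. Take $f_0(y)=2y$. For this map
$$V_k(x)=1-\exp\{-4\pi^2\sigma^2(4^k-1)/3\},$$
so $d\log V_k(x)/d\log\sigma^2\to1$.

By Lemma 5, adding $G$ to $f_0$ changes $\log V_k(x)$ by $O_*\{n^{-\eta}(n^{-r_1}+n^{-r_2})\}$. For small $\eta$ this is of smaller order than the separation obtained below from whichever term equals $r_0$. It therefore suffices to confuse two values of $\sigma^2$.

For the term $1/2$, keep $f=f_0$ and compare $\sigma_0^2$ with $\sigma_0^2(1+cn^{-1/2})$. This comparison also applies when $f$ is known.

For the term $r'=2(2s-a)/(4s+1)$, we may suppose that $s-\frac14\le a\le s+1$. Apply Lemma 8 with
$$M=0,\quad H\asymp n^{2r'-2-\eta},\quad\psi=0,\quad\alpha_u^2=u,\quad\sigma_u^2=2\sigma_0^2-uA_H^2 .$$
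Then $A_H^2/\sigma_0^2\asymp n^{-r'-2s\eta}/\log^2n$. The matrix $\dot\Omega=\Sigma-A_H^2I$ has zero diagonal. Its other entries are at most $A_H^2$, and vanish unless $|X_t-X_j|\le2H$. By Lemma 7(a),
$$\mathrm{TV}^2\preceq(A_H/\sigma_0)^4n^2H\preceq n^{-\eta}.$$
The relative separation in $\sigma^2$ is $n^{-r'-O(\eta)}$.

For the term $(s+1-a)/2$, we may suppose that $a>s$. Take $G$ as in Lemma 7(c), and put $\psi=0$, $\alpha_u=1$ and $\sigma_u^2=\sigma_0^2(1+u\tau)$, where $0<\tau\le1$. Then
$$\operatorname{tr}\{(\Omega_u^{-1}\dot\Omega)^2\}\le\tau^2\operatorname{tr}(\sigma_u^2\Omega_u^{-1}),$$
and so
$$\mathrm{TV}^2\preceq\tau^2(n^{s+1-a+a\eta}+n^{-\eta}).$$
If $a\le s+1$, take $\tau=n^{-(s+1-a)/2-a\eta}$. If $a>s+1$, take $\tau=1$ and $\eta$ small, which proves inconsistency. ∎

*Proof of the lower bounds in Theorems* 2 *and* 4. Take $\sigma=n^{-a}$ and $q(y)=\cos2\pi y$. For a small constant $\gamma>0$, put
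$$\Phi(z)=z+\gamma\sin2\pi z,\qquad f_0(y)=\Phi\{2\Phi^{-1}(y)\}.$$
This map is interior, and $\rho_{f_0,0}=(\Phi^{-1})'$. It is odd, so $\rho_0=\rho_{f_0,\sigma}$ is even. Moreover $\mu_0=\int q\rho_0=-\pi\gamma+O(\gamma^2)+o(1)$ is bounded away from zero.

With $W$ as in (A2·2), write $T(\Delta)=\int W\Delta'$. By Lemma 3, adding $\Delta$ to $f_0$ changes $\int q\rho$ and $V_\infty$ by, respectively,
$$-T(\Delta)+O_*(\|\Delta\|),\qquad2\mu_0T(\Delta)+O_*(\|\Delta\|).\tag{A2·10}$$
For the second expression we have used $|\Delta|_1^2\le C\|\Delta\|$ to absorb the quadratic terms.

*Step* 1: *a resonant perturbation.* Let $\omega=2^p$ satisfy $n^c\le\omega\le n^C$ and $\sigma\omega\le n^{-c}$. Define
$$\psi_\omega=\frac{f_0'\sin(2\pi\omega\Phi^{-1})}{2\pi(\Phi^{-1})'}.$$
Then $|\psi_\omega|_j\le C\omega^j$. We claim that
$$T(\psi_\omega)\ge\omega/4.\tag{A2·11}$$

Put $\xi=(\Phi^{-1})'\cos(2\pi\omega\Phi^{-1})$. Then $\rho_0\psi_\omega'/f_0'=\omega\xi+O_*(1+\sigma\omega)$. Telescoping and Lemma 1(a) give
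$$\|\mathcal L_{f_0,\sigma}^j\xi-\mathcal L_{f_0,0}^j\xi\|\le Cj\sigma\omega .$$
The substitution $y=\Phi(z)$ therefore yields
$$\frac{T(\psi_\omega)}\omega=\sum_{j=1}^K\int_0^1q\{\Phi(2^jz)\}\cos(2\pi2^pz)\,dz+o(1)=\sum_{l=0}^{p-1}q_{2^l}+o(1),$$
where $q_j=\int_0^1q\{\Phi(z)\}\cos(2\pi jz)\,dz$. Integration by parts shows that $q_j=\frac12\,1(j=1)+O(\gamma/j)$. This proves (A2·11).

*Step* 2: *the case $a\le s$.* Put $A=c\sigma n^{-1/2}$, and take a power of two
$$\omega\asymp n^{-\eta}\min(A^{-1/s},\sigma^{-1}).$$
Both $f_0$ and $f_0+A\psi_\omega$ belong to $\mathcal F$. By (A2·7) with $H=1$, their laws are within $1/2$ of each other. By (A2·10) and (A2·11), each of the two targets changes by at least
$$cA\omega\asymp n^{-\eta}\min(A^{(s-1)/s},n^{-1/2})\asymp n^{-r_\infty-\eta}.$$

*Step* 3: *the case $s<a<s+1/(s-1)$.* Put $A=n^{-(a+s+1)/2-a\eta}$, and take a power of two $\omega\asymp n^{-\eta}A^{-1/s}$. For small $\eta$ this is admissible in Step 1.

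Compare the priors $f_0+G$ and $f_0+G+A\psi_\omega$, with $G$ as in Lemma 7(c). Lemmas 7 and 8 give
$$\mathrm{TV}^2\preceq A^2\sigma^{-2}n^{s+1-a+a\eta}=n^{-a\eta}.$$
Each of the $O(1/H)$ basis functions in (A2·8) has $|T|\le CKA_H$. Hence $T(G)$ has standard deviation $O_*(H^{s-1/2})=O_*(n^{1/2-s})$. The remainder in (A2·10) is $O_*(n^{-s})$. Because $r_\infty<s-\frac12$ in this case, both are of smaller order than $A\omega=n^{-r_\infty-O(\eta)}$ when $\eta$ is small. The targets are thus separated by $cA\omega$.

*Step* 4: *the case $s+1/(s-1)\le a\le\infty$.* We adapt Bakhvalov's (1959) argument for quadrature. Take a power of two $\omega\asymp n^{1+\eta}$, and put
$$\phi_l(y)=\psi_\omega(y)\chi^2(\omega y-l),$$
with $l$ taken modulo $\omega$. Then $|T(\phi_l)|\le CK$, while $\sum_lT(\phi_l)\ge\omega/4$ by (A2·11). At least $c\omega/K$ indices therefore have $T(\phi_l)\ge1/8$.

Let $f=f_0+A\sum_l\zeta_l\phi_l$, where $A=\omega^{-s}/\log n$ and the $\zeta_l$ are independent standard normal variables. Outside a negligible event, $f\in\mathcal F$.

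The points $X_0,\ldots,X_{n-1}$ meet at most $2n$ of the sets $\{\phi_l\ne0\}$. Changing any of the other coefficients leaves the data unchanged, even when $\sigma=0$. Given the data and the visited coefficients, the others are therefore still independent standard normal variables.

Since $\omega/K\gg n$, the conditional law of $T(f-f_0)$ is normal with standard deviation at least $cA(\omega/K)^{1/2}$. This is of order $n^{1/2-s-O(\eta)}$, and it dominates the remainder $O_*(\omega^{-s})$ in (A2·10). The bound $s-\frac12$ follows.

Steps 2–4 prove the lower bounds in Theorem 2(i) and (iii).

For Theorem 2(ii), choose $k$ with $2^k$ within a factor $\surd2$ of $n^b$. All the perturbations above satisfy $|\Delta|_1\le n^{-c}$ outside a negligible event, so $\Phi^{-1}\circ f\circ\Phi$ has derivative $2+O(n^{-c})$. Hence $\Lambda_k=2^k\{1+O(\gamma)+o(1)\}$, and Condition 3 holds. When $b\ge a+C_0$, Lemma 6 gives $V_k(x)=V_\infty+O_*(n^{-s})$, so the lower bound transfers to $V_k(x)$.

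For Theorem 4, use the skeletons $(f(y_1),2y_2,\ldots,2y_d)$. The last $d-1$ coordinates are independent of the first and carry no information about $f$. Since $a\le s/d\le s$, Step 2 applies. ∎
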